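\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[margin=2.5cm]{geometry}
\usepackage{float,array}
\usepackage[unicode,hidelinks]{hyperref}
\usepackage{parskip}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\la{\langle}
\def\ra{\rangle}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{\bf Strong Quasiconvexity and Sharp Logarithmic Sobolev Inequalities on Sublevel Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small
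{\bf Abstract.} We extend the Bakry--\'Emery theorem, in a weighted form, from strongly convex to strongly quasiconvex functions. First, let $f$ be strongly quasiconvex with modulus $\sigma$ on a convex subset of a normed space. We prove that every finite-dimensional, compactly supported log-concave measure on a sublevel set $\{f\le s\}$ satisfies a logarithmic Sobolev inequality with weight $\frac2\sigma(s-f)$. No regularity of $f$ is needed, and the classical inequality for strongly convex potentials on $\R^n$ is a limiting case. Second, for functions that are continuous on segments, these inequalities characterize strong quasiconvexity with the same modulus. Third, for convex $\phi$ on $\R^n$, a probability measure proportional to $e^{-\beta f-\phi}$ satisfies the logarithmic Sobolev and Poincar\'e inequalities with the constants of the strongly convex case, up to a one-dimensional remainder. Its Poincar\'e constant is therefore at most $(3+2\Lambda)/(\beta\sigma)$, where $\Lambda$ is the Poincar\'e constant of the law of $\beta f$. An example shows that the remainder cannot be dropped.
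}

\section{Introduction and Preliminaries}

Strong convexity has an infinitesimal side and an integral side. A differentiable function $V$ on $\R^n$ is strongly convex with modulus $\sigma$ exactly when its gradient is strongly monotone with modulus $\sigma$. In that case the probability measure $\mu\propto e^{-V}dx$ satisfies the logarithmic Sobolev inequality
\begin{equation}\label{eq:BE}
\Ent_\mu(g^2)\le\frac2\sigma\int\|\nabla g\|_*^2\,d\mu .
\end{equation}
This is due to Gross \cite{gross} for Gaussian measures, to Bakry and \'Emery \cite{be} for the Euclidean norm, and to Bobkov and Ledoux \cite{bl} for arbitrary norms. The constant does not depend on $n$, which makes \eqref{eq:BE} a basic tool for concentration and sampling.

Polyak's strong quasiconvexity \cite{polyak} is studied as a nonconvex substitute for strong convexity, and much of its theory asks which properties survive; see \cite{survey}. On the infinitesimal side, Bao and Nam \cite[Theorem~3.2]{bn} proved that the gradient inequality $(B_\sigma)$ of Table~\ref{tab} characterizes strong quasiconvexity of differentiable functions with the exact modulus. This removed a factor of two from \cite{hl}, and it was extended to Dini derivatives of functions continuous on segments in \cite{matos}. Bao and Nam also showed that the substitute for strong monotonicity proposed in \cite{lmv} does not characterize the class \cite[Example~3.5]{bn}.

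This paper treats the integral side. There are two obstacles. The literal analogue of \eqref{eq:BE} is false, and its constant can be exponential in $n$ (Example~\ref{ex:barrier}). Moreover, adding a linear function can destroy quasiconvexity, whereas the classical theorem is stable under the addition of any convex function. We overcome both by working on sublevel sets and by placing the convex term in the reference measure.

The resulting conditions are listed in Table~\ref{tab}. In it, $C$ is a convex subset of a real normed space, $f\colon C\to\R$, and $\sigma>0$. The last three conditions are required for all log-concave measures $\nu\in\mathcal L(C)$ and all test functions $g$ (Definition~\ref{def:measures}), and
\[
\nu_s:=\nu|_{\{f\le s\}},\qquad s\in\R,
\]
denotes the unnormalized restriction of $\nu$ to a sublevel set.

\begin{table}[H]
\centering\small
\renewcommand{\arraystretch}{1.7}
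\begin{tabular}{@{}c >{\raggedright\arraybackslash}p{12.5cm}@{}}
\hline
Label & Condition\\
\hline
$(A_\sigma)$ & $f(z)\le\max\{f(x),f(y)\}-\frac\sigma2\|z-x\|\,\|y-z\|$ for $x,y\in C$ and $z\in[x,y]$\\
$(B_\sigma)$ & $f(x)\le f(y)\ \Rightarrow\ \la\nabla f(y),x-y\ra\le-\frac\sigma2\|x-y\|^2$ for $x,y\in C$\\
$(G_\sigma)$ & $\Ent_{\nu_s}(g^2)-\Ent_{\nu_t}(g^2)\le\frac2\sigma\int_t^s\bigl(\int\|\nabla g\|_*^2\,d\nu_r\bigr)dr$ for $t<s$\\
$(L_\sigma)$ & $\Ent_{\nu_s}(g^2)\le\frac2\sigma\int(s-f)\,\|\nabla g\|_*^2\,d\nu_s$ for $s\in\R$\\
$(T_\sigma)$ & $\int_\R\beta e^{-\beta s}\Ent_{\nu_s}(g^2)\,ds\le\frac2{\beta\sigma}\int\|\nabla g\|_*^2\,e^{-\beta f}d\nu$ for $\beta>0$\\
\hline
\end{tabular}
\caption{Strong quasiconvexity, its gradient form, and three entropy inequalities.}
\label{tab}
\end{table}

Several earlier results are close to these conditions. Frieze and Kannan \cite{fk} used localization to bound logarithmic Sobolev constants of log-concave measures in terms of the diameter. Nguyen \cite{nguyen} proved weighted variance inequalities in which the weight is a concave function. In $(L_\sigma)$ the left side is an entropy, and the weight need not be concave or continuous. Sharp inequalities between boundary values and interior energy are known for the ball \cite{beckner} and for manifolds of nonnegative sectional curvature with uniformly convex boundary. On such manifolds, see \cite{xx} for the variance and \cite[Corollary~2]{ghw} for the entropy in dimensions two to eight. Remark~\ref{rem:comparison} explains why $(G_\sigma)$ needs a stronger type of estimate. To our knowledge, no logarithmic Sobolev inequality was previously known for the strongly quasiconvex class.

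Our results are as follows.
\begin{enumerate}[(1)]
\item \emph{Sharp entropy inequalities.} Every function satisfying $(A_\sigma)$ satisfies $(G_\sigma)$, $(L_\sigma)$, and $(T_\sigma)$, for any norm and without any regularity (Theorem~\ref{thm:main}). Inequality \eqref{eq:BE} is a limiting case of $(L_\sigma)$ (Remark~\ref{rem:BE}).
\item \emph{Exact converse.} If $f$ is continuous on segments, each of the three conditions implies $(A_\sigma)$ with the same $\sigma$ (Theorem~\ref{thm:converse}). For such functions, the best constant in $(L_\sigma)$ thus determines the best modulus.
\item \emph{Gibbs measures.} On an open convex subset of $\R^n$, let $f$ satisfy $(A_\sigma)$, let $\phi$ be convex, and let $\mu\propto e^{-\beta f-\phi}dx$ be a probability measure. Then \eqref{eq:BE} holds with constant $2/(\beta\sigma)$, up to the entropy of the conditional expectation of $g^2$ given $f$ (Theorem~\ref{thm:gibbs}). A Poincar\'e inequality for the one-dimensional law of $\beta f$ implies one for $\mu$, with no further dependence on $n$ (Theorem~\ref{thm:reduction}). If the data are even, the Brascamp--Lieb covariance bound holds with its exact constant (Corollary~\ref{cor:even}).
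\end{enumerate}

For functions continuous on segments, the implications form the cycle
\[
(A_\sigma)\ \overset{\text{Thm.~\ref{thm:main}}}{\Longrightarrow}\ (G_\sigma)\ \Longrightarrow\ (L_\sigma)\ \Longrightarrow\ (T_\sigma)\ \overset{\text{Thm.~\ref{thm:converse}}}{\Longrightarrow}\ (A_\sigma).
\]
Section~2 states the two known theorems on which the proofs rely. Section~3 establishes the cycle, Section~4 applies it to Gibbs measures, and Section~5 concludes.

In what follows, $X$ is a real normed space, $C\subseteq X$ is nonempty and convex, and $\sigma>0$. The total mass of a finite measure $m$ is written $|m|$, and all measures are completed. For bounded measurable $g$ we put
\[
\Ent_m(g^2):=\int g^2\log\frac{g^2}{c_m^2}\,dm,\qquad c_m:=\Bigl(\frac1{|m|}\int g^2\,dm\Bigr)^{1/2},
\]
with $\Ent_m(g^2):=0$ if $\int g^2dm=0$.

\begin{definition}[$\sigma$-quasiconvexity]
A function $f\colon C\to\R$ is \emph{$\sigma$-quasiconvex}, or \emph{strongly quasiconvex with modulus $\sigma$}, if it satisfies $(A_\sigma)$. For $z=\lambda x+(1-\lambda)y$, the product $\|z-x\|\,\|y-z\|$ is the usual term $\lambda(1-\lambda)\|x-y\|^2$.
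\end{definition}

\begin{definition}[Measures and test functions]\label{def:measures}
The class $\mathcal L(C)$ consists of the nonzero finite measures $\nu$ whose support $K$ is a compact convex subset of $C$ of finite positive dimension, and which have a log-concave density with respect to Lebesgue measure on the affine hull of $K$.
\begin{enumerate}[(i)]
\item If $K$ is a segment and the logarithm of the density is affine on $K$, we call $\nu$ an \emph{exponential needle}.
\item A \emph{test function} for $\nu$ is a $C^1$ function $g$ on a neighborhood of $K$ in its affine hull. We write $\|\nabla g\|_*$ for the operator norm of its derivative, taken with respect to the norm of $X$.
\end{enumerate}
\end{definition}

The sublevel sets of $f$ are $\nu$-measurable in both cases that we consider. If $f$ is quasiconvex, they are convex. If $f$ is continuous on segments, it is separately continuous on the relative interior of $K$, and hence measurable there.

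\section{Classical facts on entropy and localization}

For $u\in\R$ and $c>0$, let
\[
\Theta(u,c):=u^2\log\frac{u^2}{c^2}-u^2+c^2\ \ge0 .
\]
Expanding the logarithm gives, for $m\ne0$,
\begin{equation}\label{eq:shift}
\int\Theta(g,c)\,dm=\Ent_m(g^2)+|m|\,\Theta(c_m,c).
\end{equation}
Consequently
\begin{equation}\label{eq:variational}
\Ent_m(g^2)=\inf_{c>0}\int\Theta(g,c)\,dm ,
\end{equation}
so the entropy is nonnegative and nondecreasing in $m$.

The first result we need is the sharp inequality on a biased two-point space, due to Diaconis and Saloff-Coste \cite[Theorem~A.2]{dsc} and independently to Higuchi and Yoshida. We state it for unnormalized weights.

\begin{theorem}[Two-point inequality]\label{thm:two-point}
Let $m=a\delta_0+b\delta_1$ with $a,b>0$. Then every $g\colon\{0,1\}\to\R$ satisfies
\[
\Ent_m(g^2)\le\frac{ab\,(\log b-\log a)}{b-a}\,\bigl(g(1)-g(0)\bigr)^2 ,
\]
where the coefficient is read as $a$ when $a=b$.
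\end{theorem}

If $h$ is log-affine on $[0,1]$ with $h(0)=a$ and $h(1)=b$, the coefficient equals $(\int_0^1h^{-1})^{-1}$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:two-point}
\Ent_{h(0)\delta_0+h(1)\delta_1}(g^2)\le\int_0^1g'^2h,\qquad g\in C^1[0,1].
\end{equation}

The second result is the localization principle of \cite{ls,kls}, in the form given by Fradelizi and Gu\'edon \cite[Theorem~2]{fg}. We use the log-concave case of their theorem, applied to the affine upper semicontinuous functional $\eta\mapsto\int\Psi\,d\eta$.

\begin{theorem}[Localization]\label{thm:localization}
Let $D\subset\R^n$ be compact and convex, let $p\colon D\to\R$ be continuous, and let $\Psi\colon D\to\R$ be bounded and upper semicontinuous. Suppose that some log-concave probability measure $m$ on $D$ satisfies $\int p\,dm\ge0$ and $\int\Psi\,dm>0$. Then one of the following holds:
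\begin{enumerate}[(a)]
\item There is $z\in D$ with $p(z)\ge0$ and $\Psi(z)>0$.
\item There is an exponential needle $\eta$ in $D$ with $\int p\,d\eta=0$ and $\int\Psi\,d\eta>0$.
\end{enumerate}
\end{theorem}

\section{Entropy inequalities with the exact modulus}

\subsection{The growth of entropy along sublevel sets}

We first bound the rate at which entropy grows when an interval expands at both ends.

\begin{lemma}[One-dimensional endpoint lemma]\label{lem:endpoint}
Let $a<b$, let $h>0$ be log-affine on $[a,b]$, let $g\in C^1[a,b]$ be positive, and define $c>0$ by $c^2=\int_a^bg^2h\big/\int_a^bh$. Then
\begin{equation}\label{eq:endpoint}
h(a)\,\Theta(g(a),c)+h(b)\,\Theta(g(b),c)\le(b-a)\int_a^bg'^2h .
\end{equation}
\end{lemma}

\begin{proof}
We keep the product $g^2h$ fixed and vary the slope of $\log h$ (Steps~1--2). At the least favorable slope, either $c$ is also the quadratic mean of the two endpoint values (Step~3), or $h$ is constant (Step~4).

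\emph{Step 1 (normalization).}
Inequality \eqref{eq:endpoint} is invariant under affine changes of the variable and under multiplication of $g$ or $h$ by a positive constant. We may thus assume that $[a,b]=[0,1]$, that $c=1$, and that $h$ is one of the probability densities
\[
h_\kappa(\xi):=\frac{\kappa}{\sinh\kappa}\,e^{\kappa(2\xi-1)},\qquad\kappa\in\R .
\]
Here and below, expressions in $\kappa$ are extended to $\kappa=0$ by continuity. Put
\[
u:=g\sqrt h,\qquad q_0:=u(0)^2,\qquad q_1:=u(1)^2,\qquad Q:=q_0+q_1 ,
\]
so that $\int_0^1u^2=1$. For every $\kappa\in\R$, let $g_\kappa:=u/\sqrt{h_\kappa}$ and
\[
\Delta(\kappa):=\int_0^1(g_\kappa')^2h_\kappa-\sum_{i=0,1}h_\kappa(i)\,\Theta(g_\kappa(i),1).
\]
It suffices to prove that $\Delta\ge0$ on $\R$.

\emph{Step 2 (the least favorable slope).}
Since $g_\kappa'\sqrt{h_\kappa}=u'-\kappa u$, we have
\[
\int_0^1(g_\kappa')^2h_\kappa=\int_0^1u'^2-\kappa(q_1-q_0)+\kappa^2 .
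\]
Since $h_\kappa(0)+h_\kappa(1)=2\kappa\coth\kappa$, we also have
\[
\sum_{i=0,1}h_\kappa(i)\,\Theta(g_\kappa(i),1)
=\sum_{i=0,1}(q_i\log q_i-q_i)-\kappa(q_1-q_0)+Q\log\frac{\sinh\kappa}{\kappa}+2\kappa\coth\kappa .
\]
The terms $\kappa(q_1-q_0)$ cancel in the difference, so $\Delta$ is even. For $\kappa>0$, differentiation gives
\[
\Delta'(\kappa)=\Bigl(\coth\kappa-\frac1\kappa\Bigr)\bigl(2\kappa\coth\kappa-Q\bigr).
\]
The first factor is positive, and $2\kappa\coth\kappa$ increases from $2$ to $\infty$. If $Q\ge2$, the minimum of $\Delta$ is therefore attained at the number $\kappa_*\ge0$ with $2\kappa_*\coth\kappa_*=Q$. If $Q<2$, it is attained at $0$.

\emph{Step 3 (the case $Q\ge2$).}
Let $m:=h_{\kappa_*}(0)\delta_0+h_{\kappa_*}(1)\delta_1$. Then $|m|=Q=\int g_{\kappa_*}^2dm$. By \eqref{eq:shift}, the sum in $\Delta(\kappa_*)$ equals $\Ent_m(g_{\kappa_*}^2)$. Hence $\Delta(\kappa_*)\ge0$ by \eqref{eq:two-point}.

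\emph{Step 4 (the case $Q<2$).}
Now $h_0=1$ and $g_0=u$. Put $\rho:=\sqrt{Q/2}<1$. The function $t\mapsto\Theta(t,1)$ vanishes together with its derivative at $t=1$, and its second derivative $4+4\log t$ is at most $4$ on $(0,1]$. Thus $\Theta(\rho,1)\le2(1-\rho)^2$. By \eqref{eq:shift} and Theorem~\ref{thm:two-point} with $m=\delta_0+\delta_1$,
\[
\Theta(u(0),1)+\Theta(u(1),1)\le\bigl(u(1)-u(0)\bigr)^2+4(1-\rho)^2 .
\]
Let $\ell$ be the affine function that agrees with $u$ at $0$ and $1$, and let $v:=u-\ell$. Convexity of $\ell^2$ gives $\|\ell\|_{L^2}\le\rho$, so $\|v\|_{L^2}\ge1-\rho$. As $v(0)=v(1)=0$, Wirtinger's inequality yields
\[
\int_0^1u'^2=\bigl(u(1)-u(0)\bigr)^2+\int_0^1v'^2\ge\bigl(u(1)-u(0)\bigr)^2+\pi^2(1-\rho)^2 .
\]
Since $\pi^2>4$, we obtain $\Delta(0)\ge0$.
\end{proof}

\begin{lemma}\label{lem:needle}
Let $\eta$ be an exponential needle on $[-R,R]$, let $g\in C^1[-R,R]$ be positive, and let $\tau>0$. Put $I_\tau:=\{\xi:R^2-\xi^2>\tau\}$. Then
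\[
\Ent_\eta(g^2)-\Ent_{\eta|_{I_\tau}}(g^2)\le\int\min\{\tau,R^2-\xi^2\}\,g'(\xi)^2\,d\eta(\xi).
\]
\end{lemma}

\begin{proof}
Let $h$ be the density of $\eta$. For $0<r\le R$, let $H(r)$ be the entropy of $g^2$ and $c(r)$ the quadratic mean of $g$, both with respect to $\eta|_{[-r,r]}$. Then $H(0+)=0$. Direct differentiation and Lemma~\ref{lem:endpoint} give
\[
H'(r)=h(-r)\,\Theta\bigl(g(-r),c(r)\bigr)+h(r)\,\Theta\bigl(g(r),c(r)\bigr)\le2r\int_{-r}^rg'^2h .
\]
Integrate from $r_0:=\max\{R^2-\tau,0\}^{1/2}$ to $R$. By Fubini's theorem, the function $g'^2h$ receives at $\xi$ the weight $R^2-\max\{r_0,|\xi|\}^2=\min\{\tau,R^2-\xi^2\}$.
\end{proof}

The quantity $R^2-\xi^2$ is the product of the distances from $\xi$ to the two endpoints. This is the product that appears in $(A_\sigma)$.

\begin{theorem}\label{thm:main}
Let $C\subseteq X$ be convex, let $\sigma>0$, and let $f\colon C\to\R$ be $\sigma$-quasiconvex. Then for every $\nu\in\mathcal L(C)$, every test function $g$, all $t<s$, and all $\beta>0$,
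\begin{align}
\Ent_{\nu_s}(g^2)-\Ent_{\nu_t}(g^2)&\le\frac2\sigma\int_t^s\Bigl(\int\|\nabla g\|_*^2\,d\nu_r\Bigr)dr,\tag{$G_\sigma$}\\
\Ent_{\nu_s}(g^2)&\le\frac2\sigma\int(s-f)\,\|\nabla g\|_*^2\,d\nu_s,\tag{$L_\sigma$}\\
\int_\R\beta e^{-\beta s}\Ent_{\nu_s}(g^2)\,ds&\le\frac2{\beta\sigma}\int\|\nabla g\|_*^2\,e^{-\beta f}\,d\nu.\tag{$T_\sigma$}
\end{align}
\end{theorem}

\begin{proof}
We work in the affine hull of the support $K$ of $\nu$. Replacing $g$ by $\sqrt{g^2+\varepsilon}$, which does not increase $\|\nabla g\|_*$, and letting $\varepsilon\downarrow0$, we may assume that $g>0$ when proving $(G_\sigma)$.

\emph{Step 1 (the chord function).}
Fix $t<s$, and let $\Omega$ be the interior of the convex set $K\cap\{f\le s\}$. The boundary of a convex set is Lebesgue null, so $\nu_s=\nu|_\Omega$. If $\Omega$ is empty, $(G_\sigma)$ is trivial. Otherwise define
\[
P(z):=\sup\bigl\{\|z-x\|\,\|y-z\|:\ x,y\in\Omega,\ z\in[x,y]\bigr\},\qquad z\in\Omega .
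\]
This function is bounded. It is lower semicontinuous, because small translates of a closed segment in $\Omega$ remain in $\Omega$. By $(A_\sigma)$,
\begin{equation}\label{eq:P}
P\le\frac2\sigma(s-f)\qquad\text{on }\Omega .
\end{equation}
Put $\tau:=\frac2\sigma(s-t)$. The set $U:=\{z\in\Omega:P(z)>\tau\}$ is open, and $U\subseteq\{f\le t\}$ by \eqref{eq:P}.

\emph{Step 2 (localization).}
Let $D\subset\Omega$ be compact and convex with $\nu(D)>0$. We claim that
\begin{equation}\label{eq:claim}
\Ent_{\nu|_D}(g^2)-\Ent_{\nu|_{D\cap U}}(g^2)\le\int_D\min\{\tau,P\}\,\|\nabla g\|_*^2\,d\nu .
\end{equation}
Let $c$ be the quadratic mean of $g$ with respect to $\nu|_D$, and put $p:=g^2-c^2$, so that $\int_Dp\,d\nu=0$. As a function of $u^2$, the quantity $\Theta(u,c)$ is locally Lipschitz on $(0,\infty)$ and vanishes at $c^2$. Hence there is $N\ge0$ with $\Theta(g,c)\le Np$ on $D\cap\{p\ge0\}$. For an arbitrary $c'>0$, define on $D$
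\[
\Psi:=\Theta(g,c)-\mathbf 1_U\,\Theta(g,c')-\min\{\tau,P\}\,\|\nabla g\|_*^2-Np .
\]
This function is bounded and upper semicontinuous, and $\Psi\le0$ wherever $p\ge0$.

Suppose that $\int_D\Psi\,d\nu>0$. Alternative (a) of Theorem~\ref{thm:localization} is excluded. Thus some exponential needle $\eta$, supported on a segment $[x,y]\subseteq D$, satisfies $\int p\,d\eta=0$ and $\int\Psi\,d\eta>0$. Parametrize this segment by arclength $\xi\in[-R,R]$, where $2R=\|y-x\|$. Along it,
\[
P\ge R^2-\xi^2,\qquad I_\tau\subseteq U,\qquad |g'|\le\|\nabla g\|_* .
\]
The identity $\int p\,d\eta=0$ gives $\int\Theta(g,c)\,d\eta=\Ent_\eta(g^2)$. Using \eqref{eq:variational} for the second term of $\Psi$, we get
\[
\int\Psi\,d\eta\le\Ent_\eta(g^2)-\Ent_{\eta|_{I_\tau}}(g^2)-\int\min\{\tau,R^2-\xi^2\}\,g'^2\,d\eta .
\]
The right side is nonpositive by Lemma~\ref{lem:needle}, a contradiction. Therefore $\int_D\Psi\,d\nu\le0$, that is,
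\[
\Ent_{\nu|_D}(g^2)\le\int_{D\cap U}\Theta(g,c')\,d\nu+\int_D\min\{\tau,P\}\,\|\nabla g\|_*^2\,d\nu .
\]
Taking the infimum over $c'$ proves \eqref{eq:claim}.

\emph{Step 3 (proof of $(G_\sigma)$).}
Let $D$ increase to $\Omega$. By dominated convergence, \eqref{eq:claim} holds with $\Omega$ in place of $D$. Since $\nu|_U\le\nu_t$, we have $\Ent_{\nu|_U}(g^2)\le\Ent_{\nu_t}(g^2)$. Finally, \eqref{eq:P} gives
\[
\min\{\tau,P\}\le\frac2\sigma\bigl(s-\max\{t,f\}\bigr)=\frac2\sigma\int_t^s\mathbf 1_{\{f\le r\}}\,dr\qquad\text{on }\Omega .
\]
Now $(G_\sigma)$ follows from Tonelli's theorem.

\emph{Step 4 ($(G_\sigma)\Rightarrow(L_\sigma)\Rightarrow(T_\sigma)$).}
As $t\to-\infty$, we have $|\nu_t|\to0$, so $\Ent_{\nu_t}(g^2)\le\int\Theta(g,1)\,d\nu_t\to0$. In this limit $(G_\sigma)$ becomes $(L_\sigma)$. Multiplying $(L_\sigma)$ by $\beta e^{-\beta s}$ and integrating gives $(T_\sigma)$, because
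\[
\int_{f(z)}^\infty\beta e^{-\beta s}\bigl(s-f(z)\bigr)\,ds=\frac1\beta\,e^{-\beta f(z)} .
\]
This step uses no property of $f$ other than measurability.
\end{proof}

\begin{remark}[The classical theorem as a limiting case]\label{rem:BE}
Let $V\colon\R^n\to\R$ be strongly convex with modulus $\sigma$ for a norm $\|\cdot\|$. Equip $\R^n\times\R$ with the norm $(\|x\|^2+\varepsilon r^2)^{1/2}$. Then
\[
f_\varepsilon(x,r):=V(x)+r+\frac\sigma2\varepsilon r^2
\]
is strongly convex with modulus $\sigma$, hence $\sigma$-quasiconvex. Apply $(L_\sigma)$ with $s=0$ to the measure $e^r\,dx\,dr$ on the compact set $\{f_\varepsilon\le0\}$ and to a bounded $C^1$ function $g=g(x)$. As $\varepsilon\downarrow0$, these sets increase to $\{r<-V(x)\}$ up to a null set. Since
\[
\int_{-\infty}^{-V(x)}e^r\,dr=e^{-V(x)}=\int_{-\infty}^{-V(x)}\bigl(-V(x)-r\bigr)e^r\,dr ,
\]
the limiting inequality is exactly \eqref{eq:BE}.
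\end{remark}

\begin{remark}[Comparison with boundary inequalities]\label{rem:comparison}
The inequalities of \cite{beckner,ghw,xx} measure the deviation of the boundary values of $g$ from their own mean, as \eqref{eq:two-point} does in dimension one. The derivative of the entropy of an expanding set measures their deviation from the mean over the \emph{interior}. By \eqref{eq:shift}, the second quantity dominates the first, so a boundary inequality alone does not control it. Lemma~\ref{lem:endpoint} shows that it nevertheless obeys the same bound. Equality holds in \eqref{eq:endpoint} for $h=e^{k\xi}$ and $g=e^{-k\xi}$, for every $k$: on $[-1,1]$ we have $c=1$, and both sides equal $4k\sinh k$.
\end{remark}

\begin{corollary}[Variance and mean decrease]\label{cor:variance}
Let $f$ be $\sigma$-quasiconvex on $C$, and let $\nu\in\mathcal L(C)$ be a probability measure with $f\le s$ almost everywhere. Then every test function satisfies
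\[
\Var_\nu(g)\le\frac1\sigma\int(s-f)\,\|\nabla g\|_*^2\,d\nu .
\]
In particular, $s-\int f\,d\nu\ge\sigma\Var_\nu(g)$ whenever $\|\nabla g\|_*\le1$.
\end{corollary}

\begin{proof}
Apply $(L_\sigma)$ to $1+\varepsilon g$ and use $\Ent_\nu((1+\varepsilon g)^2)=2\varepsilon^2\Var_\nu(g)+o(\varepsilon^2)$.
\end{proof}

The last bound is attained in every dimension. Take the uniform probability on the Euclidean unit ball of $\R^n$, with $f(x)=|x|^2/2$, $\sigma=1$, $s=1/2$, and $g(x)=x_1$. Both sides then equal $1/(n+2)$.

\subsection{The converse}

We now recover the modulus from the weakest of the three inequalities, by letting $\beta\to\infty$.

\begin{theorem}\label{thm:converse}
Let $C\subseteq X$ be convex, let $\sigma>0$, and let $f\colon C\to\R$ be continuous on every segment of $C$. The following are equivalent:
\begin{enumerate}[(a)]
\item The function $f$ is $\sigma$-quasiconvex.
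\item Condition $(G_\sigma)$ holds.
\item Condition $(L_\sigma)$ holds.
\item Condition $(T_\sigma)$ holds.
\item Condition $(T_\sigma)$ holds for all exponential needles in $C$.
\end{enumerate}
\end{theorem}

\begin{proof}
The implications (a)$\Rightarrow$(b)$\Rightarrow$(c)$\Rightarrow$(d) were obtained in the proof of Theorem~\ref{thm:main}, and (d)$\Rightarrow$(e) is immediate. Assume (e). Parametrize a nondegenerate segment of $C$ by arclength, and let $F\colon[0,w]\to\R$ be the restriction of $f$. Every assertion below also holds with the orientation reversed.

\emph{Step 1 (a lower bound for slopes).}
Let $0\le x<y<w$ with $F(x)<F(y)$. Let $\psi\in C^1(\R)$ be such that $F-\psi$ has a local minimum at $y$. We claim that
\begin{equation}\label{eq:slope}
\psi'(y)\ge\frac\sigma2(y-x).
\end{equation}
Subtract $(\xi-y)^2$ from $\psi$ and add a constant, so that $F-\psi$ has a strict local minimum equal to $0$ at $y$. Let $\delta>0$ be so small that $B:=[y-\delta,y+\delta]\subset(x,w)$, that $F-\psi>0$ on $B\setminus\{y\}$, and that $\max_{[x,x+\delta]}F<\min_BF$. Let $\chi$ be smooth, supported in $B$, and equal to $1$ near $y$. For fixed $k>0$, we apply $(T_\sigma)$ to
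\[
d\nu:=e^{-\beta k\xi}\,d\xi\ \text{ on }[0,w],\qquad g(\xi):=\chi(\xi)\,e^{\beta(\psi(\xi)+k\xi)/2}.
\]
Put $Z_\beta:=\int g^2e^{-\beta F}d\nu=\int_B\chi^2e^{-\beta(F-\psi)}d\xi$. As $\beta\to\infty$, the integral of $e^{-\beta(F-\psi)}$ over the part of $B$ outside any fixed neighborhood of $y$ is $o(Z_\beta)$. The right side of $(T_\sigma)$ is therefore
\[
\frac2{\beta\sigma}\int_B\Bigl(\chi'+\frac\beta2(\psi'+k)\chi\Bigr)^2e^{-\beta(F-\psi)}d\xi
=\frac{\beta Z_\beta}{2\sigma}\Bigl((\psi'(y)+k)^2+o(1)\Bigr).
\]
For the left side, note that $\nu_s(B)>0$ forces $[x,x+\delta]\subseteq\{F\le s\}$, and then
\[
\frac{|\nu_s|}{\nu_s(B)}\ge\frac12\,e^{\beta k(y-x-2\delta)} .
\]
Since $g$ vanishes outside $B$, for such $s$ we obtain
\[
\Ent_{\nu_s}(g^2)=\Ent_{\nu_s|_B}(g^2)+\log\frac{|\nu_s|}{\nu_s(B)}\int g^2d\nu_s
\ge\bigl(\beta k(y-x-2\delta)-\log2\bigr)\int g^2d\nu_s .
\]
The first and last expressions both vanish when $\nu_s(B)=0$. Integrating against $\beta e^{-\beta s}ds$ shows that the left side of $(T_\sigma)$ is at least $(\beta k(y-x-2\delta)-\log2)Z_\beta$. Divide by $\beta Z_\beta$, let $\beta\to\infty$, and then let $\delta\downarrow0$. This gives
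\[
2\sigma k\,(y-x)\le(\psi'(y)+k)^2\qquad\text{for every }k>0 .
\]
The choice $k=-\psi'(y)$ excludes $\psi'(y)<0$, and small $k$ excludes $\psi'(y)=0$. The choice $k=\psi'(y)$ now gives \eqref{eq:slope}.

\emph{Step 2 (a lower bound for increments).}
Let $0\le x<y<y'\le w$ with $F(x)<F(y)$. We show that
\begin{equation}\label{eq:increment}
F(y')-F(y)\ge\alpha\,(y'-y),\qquad\alpha:=\frac\sigma2(y-x).
\end{equation}
Let $b\le w$ be maximal such that $F>F(x)$ on $[y,b)$. Suppose that $F(\xi)-\alpha\xi$ is not nondecreasing there. Then there are $y\le a_1<a_2<a_3<b$ and $\alpha'<\alpha$ with
\[
F(a_2)-\alpha'a_2<F(a_1)-\alpha'a_1 .
\]
Put $\psi(\xi):=\alpha'\xi-N\max\{\xi-a_2,0\}^2$. For large $N$, the minimum of $F-\psi$ on $[a_1,a_3]$ is attained at an interior point $\bar y$. At this point $F(\bar y)>F(x)$ and $\psi'(\bar y)\le\alpha'<\frac\sigma2(\bar y-x)$, contrary to Step~1. Hence $F(\xi)-\alpha\xi$ is nondecreasing on $[y,b]$. In particular $F(b)>F(x)$, so $b=w$ by maximality, and \eqref{eq:increment} follows.

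\emph{Step 3 (equal values).}
By \eqref{eq:increment}, $F$ is quasiconvex. It is not constant on any nondegenerate interval. Indeed, for Lebesgue measure $\nu$ on such an interval, $(T_\sigma)$ would read $\Ent_\nu(g^2)\le\frac2{\beta\sigma}\int g'^2d\nu$ for all $\beta>0$, which fails when $g^2$ is not constant.

Suppose that $x<y$ and $F(x)=F(y)$. Then $F\le F(y)$ on $[x,y]$, so there are points $x_j\downarrow x$ with $F(x_j)<F(y)$. Passing to the limit shows that \eqref{eq:increment} holds whenever $F(x)\le F(y)$. In particular,
\begin{equation}\label{eq:strict}
F(y)<\max\{F(x),F(y')\}\qquad\text{for all }0\le x<y<y'\le w .
\end{equation}

\emph{Step 4 (the two endpoints of a sublevel interval).}
This step adapts the argument of \cite[Lemma~3.1]{bn}, with a product in place of the potential used there; see also \cite{matos} for the nonsmooth setting. Fix $z\in(0,w)$ and put $M:=\max\{F(0),F(w)\}>F(z)$. For $s\in(F(z),M]$, write $\{F\le s\}=[\ell(s),r(s)]$, so that $\ell(s)<z<r(s)$.

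Let $F(z)<t<s\le M$. If $r(t)<r(s)$, then $F(r(t))=t\ge F(\ell(t))$, and \eqref{eq:increment} applies to the triple $\ell(t)<r(t)<r(s)$. Together with the symmetric argument, this gives
\[
0\le r(s)-r(t)\le\frac{2(s-t)}{\sigma\,(r(t)-\ell(t))},\qquad
0\le\ell(t)-\ell(s)\le\frac{2(s-t)}{\sigma\,(r(t)-\ell(t))}.
\]
Thus $\ell$ and $r$ are locally Lipschitz on $(F(z),M]$. The product $\Pi:=(z-\ell)(r-z)$ satisfies
\[
\Pi'=-\ell'\,(r-z)+r'\,(z-\ell)\le\frac2\sigma\qquad\text{almost everywhere}.
\]
As $s\downarrow F(z)$, the intervals shrink to $\{F\le F(z)\}$, and $z$ is an endpoint of this set by \eqref{eq:strict}. Hence $\Pi(s)\to0$. Integration yields
\[
z(w-z)=\Pi(M)\le\frac2\sigma\bigl(M-F(z)\bigr),
\]
which is $(A_\sigma)$ on the chosen segment.
\end{proof}

\begin{remark}[Relation to the first-order conditions]
If $C$ is open and $f$ is G\^ateaux differentiable, then $(B_\sigma)$ may be added to the list in Theorem~\ref{thm:converse}, by \cite[Theorem~3.2]{bn}. Step~1 shows that this gradient inequality is the limit of $(T_\sigma)$ as $\beta\to\infty$. The generalized quasimonotonicity condition of \cite{lmv} cannot be added. The function of \cite[Example~3.5]{bn} satisfies it, yet by Theorem~\ref{thm:converse} violates $(G_\sigma)$, $(L_\sigma)$, and $(T_\sigma)$ for every $\sigma>0$.

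Some regularity is needed in the converse, since changing $f$ at one point affects none of the three integral conditions.
\end{remark}

\section{Gibbs measures and the energy variable}

Throughout this section, $X=\R^n$ carries an arbitrary norm, $C$ is open and convex, $f\colon C\to\R$ is $\sigma$-quasiconvex, $\phi\colon C\to\R$ is convex, and $\beta>0$. We assume that $Z:=\int_Ce^{-\beta f-\phi}dx$ is finite, and put
\[
d\mu:=Z^{-1}e^{-\beta f-\phi}\,dx\ \text{ on }C,\qquad\mathcal E(g):=\int\|\nabla g\|_*^2\,d\mu .
\]
The \emph{Poincar\'e constant} $C_P(\mu)\in[0,\infty]$ is the least constant such that $\Var_\mu(g)\le C_P(\mu)\,\mathcal E(g)$ for all bounded $C^1$ functions $g$. The same definition applies to probability measures on $\R$.

Quasiconcave densities are known to have poor isoperimetry in general; see \cite{cdv}. The next example shows that neither a positive modulus nor a Lipschitz gradient prevents this.

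\begin{example}\label{ex:barrier}
Fix a smooth $a\colon[0,\infty)\to[1,9]$ with $a=9$ on $[0,\frac12]$ and $a=1$ on $[\frac23,\infty)$. On Euclidean $\R^n$, let
\[
f_n(x):=n\,A\bigl(|x|/\sqrt n\bigr),\qquad A(r):=\int_0^rt\,a(t)\,dt .
\]
Then $f_n$ is smooth and even. The eigenvalues of its Hessian are among the values of $a$ and $A''$, so they are bounded independently of $n$. Moreover, $f_n$ is a function of $|x|^2/2$ with derivative at least $1$, so it inherits $(A_1)$ from $|x|^2/2$.

Under $\mu_n\propto e^{-f_n}dx$, the variable $R:=|x|/\sqrt n$ has density proportional to $r^{-1}e^{-nW(r)}$, where $W(r):=A(r)-\log r$. We have $W'>0$ on $(\frac13,\frac12]$ and $W'<0$ on $[\frac23,1)$. Hence there are disjoint nondegenerate compact intervals $J_1\ni\frac13$, $J_2$, and $J_3\ni1$, in this order, and a number $b>0$ with
\[
\min_{J_2}W\ge b+\max_{J_1\cup J_3}W .
\]
Let $\theta$ be smooth, equal to $0$ on the left of $J_2$ and to $1$ on its right, and let $g:=\theta(R)$. Then
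\[
\Var_{\mu_n}(g)\ge\frac14\min_{i=1,3}\mu_n(R\in J_i),\qquad
\int|\nabla g|^2d\mu_n\le\|\theta'\|_\infty^2\,\mu_n(R\in J_2).
\]
It follows that $C_P(\mu_n)\ge c\,e^{bn}$ with $c>0$ independent of $n$. Since \eqref{eq:BE} implies a Poincar\'e inequality, its best constant for $\mu_n$ is also exponentially large.
\end{example}

The test function in this example is a function of $f_n$. We now show that every obstruction to \eqref{eq:BE} can be detected from the values of $f$.

\begin{definition}[Energy and slice variables]
Let $Y$ have law $\mu$, and let $\zeta$ be an independent exponential variable of mean one. The \emph{energy} is $E:=\beta f(Y)$, and the \emph{slice variable} is $S:=E+\zeta$.
\end{definition}

Below, $\Ent$ and $\Var$ without a subscript refer to the underlying probability.

\begin{theorem}\label{thm:gibbs}
Under the assumptions of this section, every bounded $g\in C^1(C)$ satisfies
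\begin{align}
\Ent_\mu(g^2)&\le\frac2{\beta\sigma}\,\mathcal E(g)+\Ent\bigl(\E[g(Y)^2\mid S]\bigr),\label{eq:gibbs-ent}\\
\Var_\mu(g)&\le\frac1{\beta\sigma}\,\mathcal E(g)+\Var\bigl(\E[g(Y)\mid S]\bigr).\label{eq:gibbs-var}
\end{align}
Both inequalities remain true with $E$ in place of $S$.
\end{theorem}

\begin{proof}
Let $d\nu:=e^{-\phi}dx$ on $C$. Each $\nu_s$ is finite, since $|\nu_s|\le Ze^{\beta s}$. Apply $(L_\sigma)$ to the restrictions of $\nu$ to compact convex sets increasing to $C$. By dominated convergence on the left and monotone convergence on the right, $(L_\sigma)$ holds for $\nu$ itself. Hence so does $(T_\sigma)$.

The pair $(Y,S/\beta)$ has law $Z^{-1}\beta e^{-\beta s}\mathbf 1_{\{f(y)\le s\}}\,d\nu(y)\,ds$. Given $S=\beta s$, the law of $Y$ is thus $\nu_s/|\nu_s|$. Consequently
\[
\Ent_\mu(g^2)-\Ent\bigl(\E[g(Y)^2\mid S]\bigr)=\frac1Z\int_\R\beta e^{-\beta s}\Ent_{\nu_s}(g^2)\,ds ,
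\]
and \eqref{eq:gibbs-ent} follows from $(T_\sigma)$. Applying \eqref{eq:gibbs-ent} to $1+\varepsilon g$ and comparing the terms of order $\varepsilon^2$ gives \eqref{eq:gibbs-var}.

Finally, $Y$ and $S$ are conditionally independent given $E$. Conditioning a function of $Y$ on $S$ is therefore the same as conditioning it first on $E$ and then on $S$. By Jensen's inequality, the second operation increases neither entropy nor variance.
\end{proof}

\begin{remark}[Interpretation for sampling]
Let $\widetilde\mu=g^2\mu$ be a probability measure, with $g$ as above. Its relative Fisher information is $I(\widetilde\mu\,|\,\mu)=4\mathcal E(g)$. Writing $f_\#$ for the law of $f$, we obtain the following bound on relative entropy:
\[
\mathrm{KL}(\widetilde\mu\,|\,\mu)\le\frac1{2\beta\sigma}\,I(\widetilde\mu\,|\,\mu)+\mathrm{KL}(f_\#\widetilde\mu\,|\,f_\#\mu).
\]
Thus a law with small Fisher information and nearly the correct distribution of $f$ is close to $\mu$, in any dimension. The total potential $\beta f+\phi$ need not be quasiconvex here. For instance, with $f_1$ from Example~\ref{ex:barrier}, the function $f_1(x)-x$ has two strict local minima.

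The difference $\Var_\mu(g)-\Var(\E[g(Y)\mid S])$ is the Dirichlet form of the ideal slice sampler, which alternately draws $S$ given $Y$ and $Y$ given $S$. So \eqref{eq:gibbs-var} says that $\mathcal E$, which for the Euclidean norm is the Dirichlet form of the Langevin diffusion, dominates $\beta\sigma$ times that of the slice sampler.
\end{remark}

Symmetry removes the remainder. This gives the covariance bound that Brascamp and Lieb \cite{brascamp} obtained from strong convexity.

\begin{corollary}[Even potentials]\label{cor:even}
Suppose in addition that $C=-C$ and that $f$ and $\phi$ are even. Then every odd $g\in C^1(C)$ satisfies $\int g^2d\mu\le\mathcal E(g)/(\beta\sigma)$. In particular,
\[
\int\la x^*,x\ra^2\,d\mu(x)\le\frac{\|x^*\|_*^2}{\beta\sigma},\qquad x^*\in X^* .
\]
\end{corollary}

\begin{proof}
The measures $\nu_s$ are symmetric, so $\E[g(Y)\mid S]=0$ for bounded odd $g$, and \eqref{eq:gibbs-var} applies. For general $g$, apply this to $j\tanh(g/j)$ and let $j\to\infty$.
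\end{proof}

The covariance bound is an equality for $f(x)=\sigma|x|^2/2$ and $\phi=0$ on Euclidean $\R^n$. It also applies to the measures of Example~\ref{ex:barrier}.

Without symmetry, the remainder can be controlled through the law of the energy. It is known that the spectral gap of the slice sampler depends only on the volumes of the level sets \cite{nrs}. The proof below makes this quantitative by a correlation estimate; for its counterpart with Gaussian noise, see \cite{ko}.

\begin{theorem}[Reduction to one dimension]\label{thm:reduction}
Under the assumptions of this section, let $\Lambda$ be the Poincar\'e constant of the law of $E$. Then
\[
C_P(\mu)\le\frac{1+(1+\sqrt\Lambda)^2}{\beta\sigma}\le\frac{3+2\Lambda}{\beta\sigma}.
\]
\end{theorem}

\begin{proof}
Assume that $\Lambda<\infty$, and put $\Gamma:=(1+\sqrt\Lambda)^2$. Let $g\in C^1(C)$ be bounded, and write $\E[g(Y)\mid S]=u(S)$ with $u$ bounded and Borel. Define
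\[
v(t):=\E\,u(t+\zeta),\qquad\bar v(t):=\E\,v(t+\zeta).
\]
Then $v$ is bounded and Lipschitz, with $v'=v-u$ almost everywhere. The function $\bar v$ is bounded and $C^1$, with $\bar v'(t)=\bar v(t)-v(t)=\E\,v'(t+\zeta)$.

Substituting $u=v-v'$ and integrating by parts gives
\[
\E\,u(t+\zeta)^2=\int_0^\infty e^{-r}\bigl(v-v'\bigr)^2(t+r)\,dr=v(t)^2+\E\,v'(t+\zeta)^2 .
\]
Since $\E\,u(S)=\E\,v(E)$, it follows that
\begin{equation}\label{eq:uv}
\Var u(S)=\Var v(E)+\E\,v'(S)^2 .
\end{equation}
On the other hand, $v=\bar v-\bar v'$. The Poincar\'e inequality for $\bar v(E)$ and Jensen's inequality give
\[
\Var v(E)\le(\sqrt\Lambda+1)^2\,\E\,\bar v'(E)^2\le\Gamma\,\E\,v'(S)^2 .
\]
With \eqref{eq:uv}, this yields $\Var v(E)\le\frac\Gamma{1+\Gamma}\Var u(S)$. As $\E[u(S)\mid Y]=v(E)$, we obtain
\[
\Var u(S)=\Cov\bigl(g(Y),u(S)\bigr)=\Cov\bigl(g(Y),v(E)\bigr)
\le\Bigl(\frac\Gamma{1+\Gamma}\Var_\mu(g)\,\Var u(S)\Bigr)^{1/2}.
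\]
Hence $\Var u(S)\le\frac\Gamma{1+\Gamma}\Var_\mu(g)$. Inserting this in \eqref{eq:gibbs-var} gives $\Var_\mu(g)\le\frac{1+\Gamma}{\beta\sigma}\mathcal E(g)$. Finally, $\Gamma\le2+2\Lambda$.
\end{proof}

\begin{remark}
If $f$ is $C^1$ with $\|\nabla f\|_*\le L$ on $C$, testing with functions of $f$ gives the reverse bound $C_P(\mu)\ge\Lambda/(\beta L)^2$. The number $\Lambda$ may itself grow with $n$. For the standard Gaussian measure with $f(x)=|x|^2/2$, it is at least $\Var E=n/2$, whereas $C_P(\mu)=1$. Thus Theorem~\ref{thm:reduction}, unlike Theorem~\ref{thm:main}, does not recover the classical constant for strongly convex potentials.
\end{remark}

\section{Conclusion}

The logarithmic Sobolev inequality survives the passage from strong convexity to strong quasiconvexity, once it is written on sublevel sets with the weight $\frac2\sigma(s-f)$. In this form it requires no regularity, holds for every norm, and implies the classical inequality on $\R^n$. Among functions continuous on segments, it characterizes the class with the exact modulus. For Gibbs measures it leaves a single one-dimensional obstruction, namely the law of the energy, and this remains true after any convex function is added to the potential.

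One question left open is whether the Gaussian isoperimetric inequality, which strengthens \eqref{eq:BE} for Euclidean strongly convex potentials, has a version conditional on the energy with the exact modulus. Our argument differentiates an entropy with respect to the level, and we do not know a corresponding quantity for perimeter.

\end{document}
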